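# Critical Contracts and the Limits of Action-Independent Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Høgsgaard (2026) proved that $O(\ln(1/\delta)/\varepsilon^2)$ sampled agents suffice both to estimate the utility of all linear contracts and to learn the best one, whatever the number $n$ of actions. We show how far these two guarantees extend.

For an arbitrary Borel class of bounded contracts, uniform convergence is independent of $n$ if and only if, for every $\gamma>0$, there is a bound on the number of contracts at which a *single* agent has a tie worth $\gamma$ to the principal. Contracts that differ by a fixed wage count once. This number gives nearly matching upper and lower bounds on the sample complexity, with absolute constants.

For learning a contract from the class, we classify all compact semialgebraic classes whose payments lie between zero and the reward. Each is either learnable independently of $n$ or requires $\Theta(\ln(n/\delta)/\varepsilon^2)$ samples. Among such classes that form an arc from paying nothing to paying the whole reward, only linear contracts are learnable independently of $n$. With at least three outcomes, any positive cap below the largest reward also makes general contracts unlearnable without a bound on $n$.

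## 1 Introduction

A publisher uses data from past authors to choose a royalty rate. By a theorem of Høgsgaard (2026), the amount of data it needs does not depend on how many ways of working each author has. Suppose that it now caps the royalty, or replaces it by a bonus for reaching a sales target. There is still only one parameter to choose, so one might expect the same guarantee. We show that the guarantee fails in both cases, and we identify what it depends on.

We use the model of Dütting, Feldman, Ponitka and Soumalias (2025). There are $m$ outcomes, with a known nonzero reward vector $r\in[0,1]^m$ satisfying $r_1=0$.

- An *action* is a distribution $f$ over outcomes together with a cost $c\ge0$.
- A *type* $\theta$ is a finite set of actions, one of which has cost zero.

Given a contract $t\in[0,1]^m$, the agent's *best responses* are the actions maximizing $f\cdot t-c$. He breaks ties in favor of the principal, who receives $u_p(\theta,t)=f\cdot(r-t)$. We write $u_p(\mathcal D,t)$ for the mean under a distribution $\mathcal D$ of types, and $u_p(S,t)$ for the average over a sample $S\sim\mathcal D^s$.

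Fix a nonempty Borel class $\mathcal C\subseteq[0,1]^m$. We study two sample complexities. Both are worst-case over distributions on types with at most $n$ actions, and $n=\infty$ allows all finite types.

- $s_{\rm unif}(\varepsilon,\delta,n)$ is the least sample size from which on $\sup_{t\in\mathcal C}|u_p(S,t)-u_p(\mathcal D,t)|\le\varepsilon$ holds with probability at least $1-\delta$.
- $s_{\rm learn}(\varepsilon,\delta,n)$ is the least sample size with which some algorithm, seeing the sampled types in full, returns a contract *in $\mathcal C$* that is $\varepsilon$-optimal in $\mathcal C$ with probability at least $1-\delta$.

Approximate empirical utility maximization gives $s_{\rm learn}(3\varepsilon,\delta,n)\le s_{\rm unif}(\varepsilon,\delta,n)$. Our first result describes $s_{\rm unif}$ through a quantity that involves one agent and no sampling.

**Definition 1.1.** For $\gamma>0$, a contract is *$\gamma$-critical* for $\theta$ if it has two best responses whose utilities to the principal differ by at least $\gamma$. The *critical number* $\kappa(\gamma)$ is the supremum, over types $\theta$, of the number of $\gamma$-critical contracts in $\mathcal C$. Contracts that differ by a constant vector are counted once.

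The function $\kappa$ is non-increasing and vanishes for $\gamma>2$. Put
$$\Lambda(\varepsilon)=\sup_{\gamma\ge\varepsilon}\gamma^2\ln(1+\kappa(\gamma)),\qquad J=\int_0^2\sqrt{\ln(1+\kappa(\gamma))}\,d\gamma .$$

**Theorem 1.2 (Uniform Convergence).** *There are absolute constants $c_0,K>0$ such that the following holds for all $m$, $r$, $\mathcal C$ and all $\varepsilon,\delta\in(0,c_0]$.*

1. *If $\gamma\ge8\varepsilon$ and $\kappa(\gamma)\ge1$, then for every $n\le\infty$,*
$$s_{\rm unif}(\varepsilon,\delta,n)\ge \frac{c_0\gamma^2}{\varepsilon^2}\ln\frac{\min\{n,\kappa(\gamma)\}}{\delta}.$$
2. *Conversely,*
$$s_{\rm unif}(\varepsilon,\delta,\infty)\le\frac K{\varepsilon^2}\Big(\min\big\{J^2,\ (1+\Lambda(c_0\varepsilon))\ln^2(1/\varepsilon)\big\}+\ln(1/\delta)\Big).$$

So uniform convergence holds independently of $n$ exactly when $\kappa(\gamma)<\infty$ for all $\gamma$. For fixed $\delta$ and $n=\infty$, the quantity $\varepsilon^2s_{\rm unif}$ lies between $\Omega(\Lambda(8\varepsilon))$ and $O((1+\Lambda(c_0\varepsilon))\ln^2(1/\varepsilon))$. Appendix A shows that both ends are attained, and that every rate $\varepsilon^{-p}$ with $p\ge2$ occurs with three outcomes. Linear contracts have $\kappa(\gamma)\le1/\gamma$ and hence $J=O(1)$, which recovers Høgsgaard's bound up to its constant.

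Learning can be possible without uniform convergence, and our second result says when. A *spoke* is a half-line $\{r-\lambda x:\lambda>0\}$ with $x\neq0$. It is *broken* if it contains some $t\in\mathcal C$ such that the segment from $t$ to $r$ is not contained in $\mathcal C$. A class is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 1.3 (Trichotomy).** *Let $\mathcal C\subseteq\{t:0\le t\le r\}$ be compact and semialgebraic. The following bounds hold for all sufficiently small $\varepsilon,\delta$ and all sufficiently large $n\le\infty$. The constants and thresholds depend only on $\mathcal C$ and $r$.*

| Spokes meeting $\mathcal C$ | $s_{\rm unif}$ | $s_{\rm learn}$ |
|---|---|---|
| finitely many | $O(\ln(1/\delta)/\varepsilon^2)$ | $O(\ln(1/\delta)/\varepsilon^2)$ |
| infinitely many, finitely many broken | $\Theta(\ln(n/\delta)/\varepsilon^2)$ | $O(\ln(1/(\varepsilon\delta))/\varepsilon^2)$ |
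| infinitely many broken | $\Theta(\ln(n/\delta)/\varepsilon^2)$ | $\Theta(\ln(n/\delta)/\varepsilon^2)$ |

Call a class *hard* if $s_{\rm learn}=\Theta(\ln(n/\delta)/\varepsilon^2)$ in this sense. When $n$ is unrestricted, no finite sample size suffices to learn a hard class to small error.

**Corollary 1.4 (Hard Classes).** *Let $r_{\max}=\max_jr_j$ and $0<B<r_{\max}$.*

1. *Every semialgebraic arc in $\{0\le t\le r\}$ with endpoints $0$ and $r$ is hard, except for the class of linear contracts $\{\alpha r:\alpha\in[0,1]\}$.*
2. *If $r$ has two distinct positive entries, the following classes are hard:*
   - *debt contracts, $t_j=\max\{r_j-D,0\}$ with $D\in[0,1]$;*
   - *capped linear contracts, $t_j=\min\{\alpha r_j,B\}$ with $\alpha\in[0,1]$;*
   - *bonus contracts for a fixed target $\tau\in(0,r_{\max}]$, $t_j=b\,\mathbb 1[r_j\ge\tau]$ with $b\in[0,\tau]$.*
3. *If $m\ge3$, the class $[0,B]^m$ is hard.*

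The threshold in part 3 is exact. For $B\ge r_{\max}$, rescaling the bounded-contract result of Dütting et al. (2025) learns $[0,B]^m$ with a sample size independent of $n$. By the same result, these lower bounds rely on the learner having to stay in the class, as it must when the class expresses a budget or a legal constraint.

### 1.1 Related Work

Carroll (2015) and Dütting, Roughgarden and Talgam-Cohen (2019) single out linear contracts by their worst-case robustness. Corollary 1.4 singles them out statistically. The constraint $0\le t\le r$ and the class of debt contracts are classical (Innes, 1990).

With bandit feedback, Zhu et al. (2023) and Ai, Simchi-Levi and Zhong (2026) prove regret bounds for $[0,1]^m$ that are independent of $n$. Their lower bounds use many actions with small best-response regions, a device that we also use. Our learning upper bound in the middle row of Theorem 1.3 uses the known technique of moving a contract slightly towards $r$ (Dütting, Roughgarden and Talgam-Cohen, 2021; Zhu et al., 2023).

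For general bounded function classes, uniform convergence is governed by the fat-shattering dimension (Alon et al., 1997). We use the quantitative results of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006), stated in Appendix B.

### 1.2 Comparison to Previous Work

Critical values of linear contracts come from Dütting, Ezra, Feldman and Kesselheim (2021). Dütting et al. (2025) bound the pseudo-dimension of linear contracts by the logarithm of the number of critical values. Høgsgaard (2026) removes the resulting dependence on $n$ by using monotonicity of the reward. Both arguments use the ordering of contracts along one segment. Theorem 1.2 counts only ties of a given size, applies to classes with no ordering, and has a converse.

Dütting et al. (2025) also prove pseudo-dimension lower bounds of $\Omega(\ln n)$ for linear contracts and $\Omega(m\ln n)$ for bounded contracts. As the linear case shows, such bounds do not imply that the sample complexity grows with $n$. Their sample lower bounds for these two classes do not depend on $n$, and their impossibility theorem concerns unbounded payments. Our hard classes have bounded payments, and most have a single parameter.

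Two of our steps are related to theirs. Their Lemma 4.9 builds types that favor a prescribed subset of a grid, and their Lemma 4.8 uses distributions that force good contracts to lie near prescribed points.

## 2 Proof Overview and Formal Proofs

We identify an action with the affine function $a(t)=f\cdot t-c$. Its *welfare* is $a(r)$, and the principal receives $a(r)-a(t)$ when it is played. Thus two tied actions differ in the principal's utility by exactly their difference in welfare.

Adding one constant to all actions of a type changes neither the best responses nor $u_p$. Hence *every finite nonempty set of affine functions whose gradients are probability vectors defines a type*, after a common shift that makes the least cost zero. In particular, we may average actions and change their constant terms.

For the lower bound in Theorem 1.2, we take a type with many ties and resolve each tie by an independent coin. Uniform convergence must then estimate all the coins at once.

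The upper bound reverses this. Given $d$ shattered types, we average their responses along the words of an error-correcting code. Each averaged action is then preferred at its own contract by some margin. We spend this margin on creating a tie, and obtain one type with exponentially many critical contracts.

For Theorem 1.3, the usual way to protect a contract against nearby ties is to move it towards $r$. Infinitely many broken spokes yield an arc of contracts at which the class forbids this move. We make a short piece of that arc nearly optimal and hide $\Omega(n)$ coins along it, so that each contract in the class benefits from at most one coin.

We first derive the corollary and then prove the two theorems.

### 2.1 Proof of Corollary 1.4

We need the lemma behind the lower bounds of Theorem 1.3. Write $\bar t=(t_2-t_1,\dots,t_m-t_1)$ and $\bar{\mathcal C}=\{\bar t:t\in\mathcal C\}$. Unmarked norms are Euclidean.

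For $\rho>0$, call $t\in\mathcal C$ *$\rho$-exposed* if $t_1=0$, $\max_j(r_j-t_j)\ge\rho$, and some unit vector $v\in\mathbb R^{m-1}$ satisfies
$$v\cdot(\bar r-\bar t)\ge\rho\qquad\text{and}\qquad v\cdot(y-\bar t)\le\|y-\bar t\|^2/\rho\quad\text{for all }y\in\bar{\mathcal C}.$$

**Lemma 2.1.** *If the $\rho$-exposed contracts of $\mathcal C\subseteq[0,1]^m$ contain an arc, then $\mathcal C$ is hard.*

The lemma is proved in Section 2.3.

*Proof of Corollary 1.4.* For part 1, suppose that the arc $\mathcal C$ is not hard. By Theorem 1.3, finitely many spokes are broken. Each unbroken spoke meeting $\mathcal C$ gives a segment in $\mathcal C$ ending at $r$. Subarcs containing the endpoint $r$ are nested, so there is at most one such spoke. The connected set $\mathcal C\setminus\{r\}$ therefore lies in finitely many spokes, and hence in one. That spoke contains $0$, so $\mathcal C$ is the class of linear contracts.

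For part 2, fix $0<r_i<r_j=r_{\max}$ and write $x=r-t$. In each class we find infinitely many broken spokes.

- A debt contract with $D\in(r_i,r_j)$ has $x_i/x_j=r_i/D$. No other debt contract has this ratio, so its spoke is broken.
- The capped class does not contain $r$, so every spoke meeting it is broken. For $\alpha$ slightly above $B/r_j$, the coordinate $x_j$ is constant while $x_i$ varies. Hence the class meets infinitely many spokes.
- The bonus class is a segment on a line that avoids $r$. It meets infinitely many spokes, all broken.

For part 3, assume $r_m=r_{\max}$. The contracts $(0,b,0,\dots,0,B)$ with $b\in[0,B]$ form an arc. Each is $(r_m-B)$-exposed, with $v$ the last coordinate vector, because $t_m-t_1\le B$ throughout the class. Apply Lemma 2.1. ∎

### 2.2 Proof of Theorem 1.2

Let $U(\theta,t)$ be the agent's optimal utility and $W(\theta,t)$ the welfare of his chosen action, so that $u_p=W-U$. Consider the function classes
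$$\mathcal W=\{\theta\mapsto W(\theta,t):t\in\mathcal C\},\qquad \mathcal U=\{\theta\mapsto U(\theta,t)-t_1:t\in\mathcal C\}.$$
A chosen action costs at most $1$, so both classes take values in $[-1,1]$. Adding a constant vector to $t$ changes neither function.

Let $\operatorname{fat}(\mathcal F,\gamma)$ denote the fat-shattering dimension (Appendix B). The main step is the following.

**Lemma 2.2.** *For $\mathcal F\in\{\mathcal W,\mathcal U\}$ and $0<\gamma\le2$,*
$$\operatorname{fat}(\mathcal F,\gamma)=O\big(\ln(1+\kappa(\gamma/16))+\ln(4/\gamma)\big).$$

All implicit constants in this subsection are absolute.

*Proof of Theorem 1.2, part 1.* Let $1\le N\le\min\{n,\kappa(\gamma)\}$ be finite. Take a type with $\gamma$-critical contracts $t^1,\dots,t^N\in\mathcal C$, distinct modulo constants. Let $a_i^0,a_i^1$ be best responses at $t^i$ with $a_i^1(r)-a_i^0(r)\ge\gamma$.

Let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$, and define
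$$q_i(t)=\tfrac1m\Big(\mathbf 1\cdot t+\tfrac12\|Qt\|^2-\tfrac12\|Q(t-t^i)\|^2\Big).$$
This function is affine, and its gradient $(\mathbf 1+Qt^i)/m$ is a probability vector. Moreover, $q_i(t^i)>q_j(t^i)$ for $j\ne i$.

For $\sigma\in\{0,1\}^N$, let $\theta_\sigma$ have the $N$ actions $(a_i^{\sigma_i}+q_i)/2$. Action $i$ is the unique best response at $t^i$. Therefore $u_p(\theta_\sigma,t^i)$ depends only on $\sigma_i$, and its two values differ by at least $\gamma/2$.

Draw $\sigma$ uniformly. The estimation errors at $t^1,\dots,t^N$ are independent. Apply (B4) with $x=2\varepsilon/\gamma\le1/4$. Each error exceeds $\varepsilon$ with probability at least
$$p=c_1\exp(-4K_1s\varepsilon^2/\gamma^2).$$
Uniform convergence requires $(1-p)^N\ge1-\delta$, and hence $Np\le2\delta$. For $\delta\le c_1^2/4$, this gives $4K_1s\varepsilon^2/\gamma^2\ge\frac12\ln(N/\delta)$. ∎

*Proof of Theorem 1.2, part 2.* The term $t_1$ does not depend on the type, so it suffices to bound the uniform deviations of $\mathcal W$ and $\mathcal U$ by $\varepsilon/2$ each. Let $\mathcal F$ be either class, and let $\operatorname{Rad}_S$ denote the empirical Rademacher average. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$ the deviation of $\mathcal F$ is at most
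$$2\sup_S\operatorname{Rad}_S(\mathcal F)+O\big(\sqrt{\ln(1/\delta)/s}\big).$$
Lemma 2.2 and (B2) give $\operatorname{Rad}_S(\mathcal F)=O((1+J)/\sqrt s)$. This proves the bound involving $J$.

For the other bound, assume that $M=1+\Lambda(c_0\varepsilon)$ is finite. Lemma 2.2 gives $\operatorname{fat}(\mathcal F,\gamma)=O(M/\gamma^2)$ for $\gamma\ge16c_0\varepsilon$.

Put $\eta=\varepsilon/8$, and let $\mathcal G\subseteq\mathcal F$ be a maximal $\eta$-separated set in $L_2(S)$. If $c_0$ is small enough, (B1) gives $\ln|\mathcal G|=O(M\eta^{-2}\ln(1/\eta))$. Apply (B2) to $\mathcal G$, using $\operatorname{fat}(\mathcal G,\gamma)\le\log_2|\mathcal G|$ for $\gamma\le\eta$. We obtain
$$\operatorname{Rad}_S(\mathcal F)\le\eta+\frac{O(1)}{\sqrt s}\Big(\eta\sqrt{\ln|\mathcal G|}+\int_\eta^2\frac{\sqrt M}{\gamma}\,d\gamma\Big)\le\frac\varepsilon8+O\Big(\sqrt{\frac Ms}\,\ln\frac1\varepsilon\Big),$$
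which gives the claim. ∎

*Proof of Lemma 2.2.* Suppose that $\theta_1,\dots,\theta_d$ are $\gamma$-shattered with levels $\tau_1,\dots,\tau_d$. We may assume $d\ge64$. For $b\subseteq[d]$, choose $t^b\in\mathcal C$ whose function is at least $\tau_l+\gamma$ at $\theta_l$ for $l\in b$, and at most $\tau_l$ for $l\notin b$. These contracts are distinct modulo constants.

By greedy packing and Hoeffding's inequality, there are at least $e^{d/8}$ subsets of $[d]$ with pairwise Hamming distance at least $d/4$. Keeping those of the most common size gives a family $\mathcal B$ with
$$|\mathcal B|\ge \frac{e^{d/8}}{d+1}\ge2,\qquad |b\setminus b'|\ge \frac d8\quad\text{for all distinct }b,b'\in\mathcal B.\tag{1}$$

**The class $\mathcal W$.** Let $a_{l,b}$ be the action chosen by $\theta_l$ at $t^b$, and put
$$a_b=\frac1d\sum_la_{l,b},\qquad \bar U(t)=\frac1d\sum_lU(\theta_l,t).$$
Call an action of $\theta_l$ *high* if its welfare is at least $\tau_l+\gamma$. High actions exist by shattering. For $l\notin b$, let $a'_{l,b}$ be the high action of $\theta_l$ with the largest value at $t^b$. Define its slack by
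$$e_{l,b}=U(\theta_l,t^b)-a'_{l,b}(t^b)\ge0.$$

For each $b\in\mathcal B$, choose an index $l\notin b$ of least slack. Some index $p$ is chosen by all members of a subfamily $\mathcal B'$ with $|\mathcal B'|\ge|\mathcal B|/d$.

Let $b,b'\in\mathcal B'$ be distinct. For $l\in b'\setminus b$, the action $a_{l,b'}$ is high, so at $t^b$ it falls short of the optimum by at least $e_{l,b}\ge e_{p,b}$. By (1),
$$a_b(t^b)=\bar U(t^b),\qquad a_{b'}(t^b)\le\bar U(t^b)-e_{p,b}/8.\tag{2}$$

Now form one type that has, for every $b\in\mathcal B'$, the two actions
$$\tfrac19\big(8a_b+a'_{p,b}\big)\qquad\text{and}\qquad\tfrac19\big(8a_b+a_{p,b}-e_{p,b}\big).$$
At $t^b$, both have value $\frac19\big(8\bar U(t^b)+U(\theta_p,t^b)-e_{p,b}\big)$. No action belonging to another $b'$ has a larger value there. This follows from (2), since $a'_{p,b'}$ and $a_{p,b'}-e_{p,b'}$ are everywhere at most $U(\theta_p,\cdot)$.

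Because $p\notin b$, the welfares of the two actions differ by at least $(\gamma+e_{p,b})/9$. Thus every $t^b$ with $b\in\mathcal B'$ is $\gamma/9$-critical, and
$$|\mathcal B|\le d\,\kappa(\gamma/9).$$
Together with (1), this proves the bound for $\mathcal W$.

**The class $\mathcal U$.** For $l\in b$, let $a_{l,b}$ be the action chosen by $\theta_l$ at $t^b$. For $l\notin b$, let $a_{l,b}(t)=t_1+\tau_l$. Shattering gives $a_{l,b}(t^b)\ge a_{l,b'}(t^b)$ for every $l$, with a gap of at least $\gamma$ when $l\in b\setminus b'$. The averages $a_b=\frac1d\sum_la_{l,b}$ therefore satisfy
$$a_b(t^b)-a_{b'}(t^b)\ge\gamma/8\qquad\text{for distinct }b,b'\in\mathcal B.\tag{3}$$

Since $|\tau_l|\le1$, we have $a_b(r)\in[-1,1]$, and $a_b$ takes values in $[-1,2]$ on $[0,1]^m$. Keep at least a $1/\lceil32/\gamma\rceil$ fraction of $\mathcal B$ on which the welfares $a_b(r)$ differ by at most $\gamma/16$. Set aside one member $b_0$. For the others, put
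$$\Delta_b=a_b(t^b)-a_{b_0}(t^b)\in[\gamma/8,3].$$
Keep at least a $1/\lceil24/\gamma\rceil$ fraction of these on which the $\Delta_b$ differ by at most $\gamma/8$. Call this family $\mathcal B'$.

Consider the type with actions $a_{b_0}$ and $a_b-\Delta_b$ for $b\in\mathcal B'$. At $t^b$, the actions $a_{b_0}$ and $a_b-\Delta_b$ tie, and by (3) no other action is better. Their welfares differ by
$$a_{b_0}(r)-a_b(r)+\Delta_b\ge\gamma/16.$$
Hence $|\mathcal B|\le\lceil32/\gamma\rceil\big(1+\lceil24/\gamma\rceil\kappa(\gamma/16)\big)$, and (1) finishes the proof. ∎

### 2.3 Proof of Theorem 1.3

From now on, constants may depend on $\mathcal C$ and $r$. The upper bounds $O(\ln(n/\delta)/\varepsilon^2)$, here and in Lemma 2.1, follow from (B3).

We use two standard facts (Bochnak, Coste and Roy, 1998). Sets defined by first-order formulas over semialgebraic sets are semialgebraic. Every infinite semialgebraic set contains an arc, and so is uncountable.

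*Proof of Theorem 1.3.*

**Finitely many spokes.** Write the contracts of $\mathcal C$ on one spoke as $r-\lambda x$, with $x\in[0,1]^m$ and $0<\lambda\le1$. If $f$ is a best response at $\lambda$ and $f'$ is one at $\lambda'>\lambda$, adding the two optimality inequalities gives $f'\cdot x\le f\cdot x$.

At a $\gamma$-critical contract, the values $f\cdot x$ of the best responses span an interval of length at least $\gamma$. These intervals lie in $[0,1]$ and have disjoint interiors. So each spoke contributes at most $1/\gamma$ critical contracts, and $r$ itself is never critical. Thus $J=O(1)$ and Theorem 1.2 applies.

**Infinitely many broken spokes.** Let $X=\bar r-\bar{\mathcal C}$, a compact subset of $\mathbb R^{m-1}_{\ge0}$. A broken spoke gives a nonzero $p\notin X$ with $\tau p\in X$ for some $\tau>1$.

Fix $0<\zeta<\operatorname{dist}(p,X)$. Let $\tau^*$ be the least $\tau\ge1$ with $\operatorname{dist}(\tau p,X)\le\zeta$, so that $\tau^*>1$. Write a point of $X$ nearest to $\tau^*p$ as $x^*=\tau^*p+\zeta v$, with $\|v\|=1$.

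We have $\|x^*-\tau p\|>\zeta$ for $\tau$ slightly below $\tau^*$. Differentiating gives $v\cdot p\ge0$, and so $v\cdot x^*\ge\zeta$. In particular, some coordinate of $x^*$ is at least $\zeta/\sqrt m$. For every $x\in X$, expanding $\|x-x^*+\zeta v\|^2\ge\zeta^2$ gives
$$v\cdot(x^*-x)\le\|x^*-x\|^2/(2\zeta).$$
The contract corresponding to $x^*$ is therefore $(\zeta/\sqrt m)$-exposed.

As $\zeta\to0$, the direction of $x^*$ tends to that of $p$. Infinitely many directions $p$ are available, so infinitely many contracts are exposed for some $\rho>0$. They form a semialgebraic set, which must be uncountable. Hence, for some integer $j$, the semialgebraic set of $(1/j)$-exposed contracts is infinite and contains an arc. Lemma 2.1 gives the lower bound for $s_{\rm learn}$, and therefore also for $s_{\rm unif}$.

**The middle row.** The directions of the spokes meeting $\mathcal C$ form an infinite semialgebraic set, which is uncountable. So for some integer $j$, the compact semialgebraic subclass $\{t\in\mathcal C:\|r-t\|\ge1/j\}$ meets infinitely many spokes. All of them are broken for this subclass. The previous case bounds its $s_{\rm unif}$ from below, and hence that of $\mathcal C$.

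For learning, let $\mathcal C'\subseteq\mathcal C$ consist of all contracts on broken spokes, together with an $\varepsilon^2$-net of $\mathcal C$ in $\ell_\infty$ of size $O(\varepsilon^{-2m})$. Its critical number is $O(\varepsilon^{-2m}+1/\gamma)$. By Theorem 1.2, it can be learned to accuracy $3\varepsilon$ from $O(\ln(1/(\varepsilon\delta))/\varepsilon^2)$ samples.

Let $t\in\mathcal C\setminus\mathcal C'$. Then $(1-\varepsilon)t+\varepsilon r$ lies in $\mathcal C$, within $\varepsilon^2$ of a net point $t'$. Suppose a type chooses $a$ at $t$ and $a'$ at $t'$. The affine function $g=a'-a$ has $g(t)\le0\le g(t')$. It follows that $(1-\varepsilon)g(t)+\varepsilon g(r)\ge-2\varepsilon^2$, so $g(r)\ge-2\varepsilon$.

Also $a'(t')\le a'(t)+2\varepsilon\le a(t)+2\varepsilon$. Thus $u_p(\theta,t')\ge u_p(\theta,t)-4\varepsilon$ for every type. Rescaling $\varepsilon$ completes the proof. ∎

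*Proof of Lemma 2.1.* Put $k=m-1$ and work in the coordinates $y=\bar t$. Up to the common term $t_1$, an action is an affine function of $y$ with gradient in
$$\Sigma=\Big\{f\in\mathbb R^k_{\ge0}:\textstyle\sum_jf_j\le1\Big\}.$$
The principal receives $f\cdot(\bar r-y)-t_1$. We write $u(\theta,y)$ for the first term. It is an upper bound on $u_p(\theta,t)$, with equality on the exposed arc.

**Step 1: local geometry.** Let $\Gamma$ be the arc in these coordinates, let $y^0$ be an endpoint, and put $x=\bar r-y^0$. Shorten $\Gamma$ so that it lies within $\rho/2$ of $y^0$. For $z\in\Gamma$, rescale its exposing vector to a vector $v_z$ with $v_z\cdot x=1$. Then
$$\|v_z\|\le2/\rho,\qquad v_z\cdot(y-z)\le2\|y-z\|^2/\rho^2\quad\text{for all }y\in\bar{\mathcal C}.\tag{4}$$

Let $P$ be the orthogonal projection onto $x^\perp$. Let $E$ consist of the projections of the $2k$ signed coordinate vectors, and put
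$$\varphi(y)=\max_{e\in E}e\cdot(y-y^0)=\|P(y-y^0)\|_\infty.$$

Suppose $z\in\Gamma$, $y\in\bar{\mathcal C}$ and $v_z\cdot(y-z)\ge0$. Write $y-z=\alpha x+P(y-z)$. Taking the inner product with $v_z$ and using (4) gives
$$|\alpha|\le 2\|y-z\|^2/\rho^2+2\|P(y-z)\|/\rho.$$
If $y$ and $z$ are within a sufficiently small constant $R\le1$ of $y^0$, the quadratic term can be absorbed, and
$$\|y-z\|=O(\|P(y-z)\|).\tag{5}$$
Shorten $\Gamma$ to lie within $R$ of $y^0$. By (4) and (5), there is a constant $L>0$ such that
$$v_z\cdot(y-z)\le L(\varphi(y)+\varphi(z))^2\qquad\text{for }z\in\Gamma,\ y\in\bar{\mathcal C},\ \|y-y^0\|\le R.\tag{6}$$

Moreover, $\varphi>0$ on $\Gamma\setminus\{y^0\}$. Indeed, if $z-y^0$ is a multiple of $x$, then (5) applies to one of the two orderings of $z$ and $y^0$, and forces $z=y^0$.

Fix $N\ge2$ and put $\xi=\varepsilon/4$.

**Step 2: types that favor the vicinity of $y^0$.** Since $x$ has a positive coordinate, $\Sigma$ contains a basis $f^1,\dots,f^k$ of $\mathbb R^k$ with every $f^j\cdot x>0$. The $j$th *anchor type* has the two actions $0$ and $f^j\cdot(y-y^0)+\xi$.

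Write $\lambda=f^j\cdot(y-y^0)\in[-2,2]$. If the second action is chosen, then $\lambda\ge-\xi$ and $u=f^j\cdot x-\lambda$. Otherwise $u=0$. In both cases,
$$u\le f^j\cdot x+2\xi-\min\{1,f^j\cdot x/2\}\,|\lambda|.$$
Let $G(y)$ be the average of $u$ over the anchor types, and let $A$ be the average of the numbers $f^j\cdot x$. Since the $f^j$ form a basis, there is a constant $\nu>0$, independent of $\xi$, such that
$$G(y)\le A+2\xi-\nu\|y-y^0\|\ \text{ on }\bar{\mathcal C},\qquad G(y)\ge A-\xi\ \text{ if }\|y-y^0\|<\xi.\tag{7}$$

**Step 3: types that hide $N$ bits.** Let $f^0=(1/m,\dots,1/m)$, an interior point of $\Sigma$. Choose $\mu\in(0,1]$ so that the closed ball of radius $3\mu$ around $f^0$ lies in $\Sigma$. Put
$$\beta=\min\Big\{\frac\rho2,\ R,\ \frac1{32(L+1)}\Big\}.$$
Neither $\mu$ nor $\beta$ depends on $N$ or $\varepsilon$.

Let $p_i=i/(2N)$ for $i\in[N]$. By Step 1 and the intermediate value theorem, there are $0<\eta\le1/(8N^2)$ and points $y^1,\dots,y^N\in\Gamma$ with $\|y^i-y^0\|<\xi$ and $\varphi(y^i)=\eta p_i$. Let $e^i\in E$ attain $\varphi(y^i)$. For $p$ in the grid $\Pi=\{0,\frac1{4N},\frac2{4N},\dots,1\}$ and $e\in E$, define
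$$q_{p,e}(y)=2p\,e\cdot(y-y^0)-\eta p^2,\qquad h_i(y)=q_{p_i,e^i}(y)+\beta\, v_{y^i}\cdot(y-y^i)+\beta\eta^2.$$

For $\sigma\in\{0,1\}^N$, the type $\theta_\sigma$ has all the actions $f^0\cdot y+\mu q_{p,e}(y)$. It also has the action $f^0\cdot y+\mu h_i(y)$ for each $i$ with $\sigma_i=1$. All gradients lie in $\Sigma$, and there are at most $10mN$ actions.

Let $y\in\bar{\mathcal C}$ with $\|y-y^0\|\le R$, and put $w=\varphi(y)/\eta$. We claim that
$$h_i(y)\ge\max_{p,e}q_{p,e}(y)\quad\Longrightarrow\quad|w-p_i|<\frac1{4N}.\tag{8}$$
We have $\max_eq_{p,e}(y)=\eta(w^2-(w-p)^2)$. By (6), the premise of (8) therefore implies
$$(w-p_i)^2-\min_{p\in\Pi}(w-p)^2\le\beta(L+1)\eta(w+1)^2\le\eta(w+1)^2/32.$$
If $w>1$, the left side is at least $w-3/4>w/4$, because $p_i\le1/2$. The right side is at most $\varphi(y)w/8\le w/8$, a contradiction. If $w\le1$, we get
$$(w-p_i)^2\le\frac1{64N^2}+\frac\eta8\le\frac1{32N^2}.$$
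This proves (8).

The $N$ intervals in (8) are disjoint. Let $\iota(y)$ be the index whose interval contains $\varphi(y)/\eta$, and put $\iota(y)=1$ if there is none. Within distance $R$ of $y^0$, the only $h$-action that can be a best response has index $\iota(y)$. At $y^i$, the function $h_i$ exceeds every $q_{p,e}$, so its action is the unique best response whenever it is present.

Since $E\perp x$, the gradient $f$ of a $q$-action has $f\cdot x=f^0\cdot x$, while that of an $h$-action has $f\cdot x=f^0\cdot x+\mu\beta$. Also, $u$ differs from $f\cdot x$ by at most $\|y-y^0\|$. Hence, for all $y\in\bar{\mathcal C}$ and $i\in[N]$,
$$u(\theta_\sigma,y)\le f^0\cdot x+\mu\beta\sigma_{\iota(y)}+2\|y-y^0\|,\qquad u(\theta_\sigma,y^i)\ge f^0\cdot x+\mu\beta\sigma_i-\xi.\tag{9}$$
When $\|y-y^0\|>R$, the first inequality holds because $\mu\beta\le R$.

**Step 4: reduction to testing.** Let $\pi=\nu/(2+\nu)$, so that $2\pi=(1-\pi)\nu$. Let $\Delta=2\varepsilon/(\pi\mu\beta)$, which is at most $1/4$ for small $\varepsilon$.

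Define $\mathcal D_i$ as follows. With probability $1-\pi$, draw a uniformly random anchor type. Otherwise draw $\theta_\sigma$ with independent bits, where $\sigma_i$ has mean $\frac12+\Delta$ and the other bits have mean $\frac12$.

Put $V=(1-\pi)A+\pi(f^0\cdot x+\mu\beta/2)$. By (7) and (9), every $t\in\mathcal C$ with $\iota(\bar t)\ne i$ has $u_p(\mathcal D_i,t)\le V+2\xi$. The exposed contract at $y^i$ has utility at least $V+2\varepsilon-\xi$. The difference exceeds $\varepsilon$, so a successful learner identifies $i$ with probability at least $1-\delta$.

For $i\ne j$,
$$\mathrm{KL}(\mathcal D_i\|\mathcal D_j)\le\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le8\Delta^2.$$
Fano's inequality and the Bretagnolle–Huber inequality (see Tsybakov, 2009) give
$$8s\Delta^2\ge\max\Big\{(1-\delta)\ln N-\ln2,\ \ln\frac1{4\delta}\Big\}.$$
Taking $N=\lfloor n/(10m)\rfloor$ yields $s=\Omega(\ln(n/\delta)/\varepsilon^2)$. For $n=\infty$, let $N\to\infty$. ∎

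## A Tightness of Theorem 1.2

**Proposition A.1.** *Fix a sufficiently small $\delta$ and let $n=\infty$.*

1. *For every $p\ge2$, some class with three outcomes has $\Lambda(\varepsilon)=\Theta(\varepsilon^{2-p})$ and $s_{\rm unif}=\Theta(\varepsilon^{-p})$ as $\varepsilon\to0$.*
2. *There are classes $\mathcal C_H$, with growing numbers of outcomes, and accuracies $\varepsilon_H\to0$ such that $\Lambda$ is bounded by an absolute constant and $s_{\rm unif}(\varepsilon_H,\delta,\infty)=\Omega(\ln^2(1/\varepsilon_H)/\varepsilon_H^2)$.*

*Proof of part 1.* Let $r=(0,1,1)$ and $N_k=\lceil\exp(2^{kp})\rceil$. Take the contracts $r-2^{-k}(0,1,j/N_k)$ for $k\ge1$ and $j\in[N_k]$.

At level $k$, every action gives the principal a utility in $[0,2^{-k}]$. So $\kappa(\gamma)\le\sum_{k:2^{-k}\ge\gamma}N_k$. The type with actions $t_1$ and $t_2-1+2^{-k}$ shows that $\kappa(2^{-k})\ge N_k$. This determines $\Lambda$, and Theorem 1.2 gives the lower bound.

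For the upper bound, only levels with $2^{-k}>\varepsilon$ can have an error above $\varepsilon$. If $s\ge M\varepsilon^{-p}$, Hoeffding's inequality bounds their total failure probability by $\sum_k2N_k\exp(-2M2^{kp})$. This is below $\delta$ for a large constant $M$. ∎

*Proof of part 2.* Index the outcomes by $\omega\in\{-1,1\}^{H+1}$, with coordinates $0,\dots,H$, and take rewards in $[0,1/4]$. A vector $y$ with $\|y\|_1\le2$ defines the contract $t_\omega=r_\omega+\frac14-\frac18\omega\cdot y$.

An action acts on these contracts through its mean $g=\mathbb E[\omega]$, which can be any point of $[-1,1]^{H+1}$. The agent receives $-g\cdot y/8$ plus a constant of our choice. The principal receives $g\cdot y/8-1/4$.

Let $N_k=2^{4^k}$, and let $\mathbf e_0,\dots,\mathbf e_H$ be the coordinate vectors. Choose $\zeta>0$ sufficiently small in terms of $H$, and then $\eta>0$ sufficiently small in terms of both. Terms $O(\eta)$ may depend on $H$. The class $\mathcal C_H$ consists of the contracts given by
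$$y^i=\mathbf e_0+\sum_{k=1}^H\eta^ki_k(\mathbf e_0+2^{-k}\mathbf e_k),\qquad i\in[N_1]\times\dots\times[N_H].$$

**The critical number.** Let $2^{-H}\le\gamma\le2$, and let $k\ge0$ be least with $2^{-k}\le\gamma$. Group the indices by their first $k$ entries.

If $i$ follows $i'$ lexicographically within a group, then $y^i-y^{i'}$ is a positive multiple of $\mathbf e_0+v$ for some $v$ with $\|v\|_1\le\gamma$. Best responses $g$ at $y^i$ and $g'$ at $y^{i'}$ satisfy $(g-g')\cdot(y^i-y^{i'})\le0$. Hence $g_0\le g'_0+2\gamma$.

At a $\gamma$-critical contract, the values $g_0$ of the best responses span at least $8\gamma-O(\eta)\ge4\gamma$. Their maximum therefore falls by at least $2\gamma$ between consecutive critical contracts of a group. Thus
$$\kappa(\gamma)\le(1+1/\gamma)N_1\cdots N_k=\exp(O(\gamma^{-2})).$$
For $\gamma<2^{-H}$, the bound $\exp(O(\gamma^{-2}))$ follows from the size of the class. So $\Lambda=O(1)$.

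**The distribution.** Draw independent uniform signs $\sigma_{k,l}$ for $k\in[H]$ and $l\in[N_k]$. For an index $j$, put $T_k(j)=\frac14\sum_{l<k}2^{-l}\sigma_{l,j_l}$. The type has one action for each $j$, with mean
$$g^j_0=T_{H+1}(j),\qquad g^j_k=2^k\big(T_k(j)-T_{H+1}(j)-2\zeta j_k\big).$$
These entries lie in $[-1,1]$. Choose the constant terms so that action $j$ has value
$$-\frac18\sum_{k=1}^H\eta^k\big(i_kT_k(j)+\zeta(j_k^2-2i_kj_k)\big)$$
at $y^i$. If $j$ first differs from $i$ in position $k$, then action $i$ beats action $j$ by $\frac18\eta^k(\zeta(j_k-i_k)^2-O(\eta))>0$. So the principal receives $T_{H+1}(i)/8-1/4+O(\eta)$.

Take $s=4^H$ samples, and let $\bar\sigma_{k,l}$ denote the sample means. The largest estimation error is at least $Z-O(\eta)$, where
$$Z=\frac1{32}\sum_{k=1}^H2^{-k}\max_{l\in[N_k]}\bar\sigma_{k,l}.$$
By (B4), $\mathbb EZ=\Omega(H2^{-H})$. Changing one sample changes $Z$ by at most $1/s$, so McDiarmid's inequality gives $Z\ge\mathbb EZ-2^{-H}$ with probability above $1/2$.

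For large $H$, uniform convergence therefore fails at an accuracy $\varepsilon_H=\Theta(H2^{-H})$, although $s=\Theta(\ln^2(1/\varepsilon_H)/\varepsilon_H^2)$. ∎

## B Fat-Shattering Dimension and Cited Bounds

Points $\theta_1,\dots,\theta_d$ are *$\gamma$-shattered* by $\mathcal F$ if there are levels $\tau_1,\dots,\tau_d$ with the following property. For every $b\subseteq[d]$, some $g\in\mathcal F$ has $g(\theta_l)\ge\tau_l+\gamma$ for $l\in b$ and $g(\theta_l)\le\tau_l$ for $l\notin b$. The supremum of such $d$ is $\operatorname{fat}(\mathcal F,\gamma)$.

For a sample $S$ of size $s$, let $\operatorname{Rad}_S(\mathcal F)=\mathbb E\sup_{g\in\mathcal F}\frac1s\sum_i\sigma_ig(\theta_i)$, with independent uniform signs $\sigma_i$. Below, $\mathcal F$ takes values in $[-1,1]$, and $c_1\in(0,1)$ and $K_1$ are absolute constants.

**(B1)** (Mendelson and Vershynin, 2003.) For $0<\eta<1/2$, every subset $\mathcal G\subseteq\mathcal F$ that is $\eta$-separated in $L_2(S)$ satisfies
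$$\ln|\mathcal G|\le K_1\operatorname{fat}(\mathcal F,c_1\eta)\ln(2/\eta).$$

**(B2)** (Dudley's inequality combined with Rudelson and Vershynin, 2006, Theorem 1.2.)
$$\operatorname{Rad}_S(\mathcal F)\le\frac{K_1}{\sqrt s}\int_0^2\sqrt{\operatorname{fat}(\mathcal F,\gamma)}\,d\gamma.$$

**(B3)** (Dütting et al., 2025, Theorems 3.7 and 4.5.) The class $[0,1]^m$, and hence each of its subclasses, satisfies
$$s_{\rm unif}(\varepsilon,\delta,n)=O\big((m\ln(mn)+\ln(1/\delta))/\varepsilon^2\big).$$

**(B4)** (Standard binomial estimates.) For $s\ge1$ and $0<x\le1/4$,
$$\Pr\big[|\mathrm{Bin}(s,\tfrac12)/s-\tfrac12|>x\big]\ge c_1e^{-K_1sx^2}.$$
For $2\le N\le2^s$, the maximum of $N$ independent averages of $s$ uniform signs has expectation at least $c_1\sqrt{\ln(N)/s}$.
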